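# Near-Tight Robustness Guarantees for Credal Bayesian Networks via Circuit Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A robustness certificate is useful only if it lies close to the true worst case. We study the largest probability $M$ that a credal Bayesian network can assign to an event. Wijk, Wang and Kwiatkowska bound $M$ from above in one pass over a topologically ordered circuit, but their bound can equal $1$ when $M$ is exponentially small. We show that, at any fixed circuit width, a polylogarithmic overhead suffices to make the bound nearly tight. Given an input of size $N$ and width $d$, a deterministic algorithm finds feasible parameters attaining probability at least $\ell$ and certifies that $M\le(1+\varepsilon)\ell^{1-\varepsilon}$, in time $N\varepsilon^{-O(d)}\log^{O(d^2)}(Nd/\varepsilon)$. In earlier approximation schemes the exponent of $N$ grows with the width. The proof rests on a new perturbation theorem: the log-probability of an event has only polylogarithmic relative sensitivity to a simultaneous change of all parameters. Under standard complexity assumptions, the topological ordering is necessary, the guarantee cannot be made purely multiplicative, and the exponent of $1/\varepsilon$ is optimal up to a factor $O(\log d)$.

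## 1 Introduction

The parameters of a probabilistic model are seldom known exactly. Credal Bayesian networks (CrBNs) account for this by letting each conditional distribution range over a set. Certifying a decision rule in such a model means bounding the greatest probability of an undesirable event, which is the $\mathtt{MAR}_{\max}$ problem.

Wijk et al. [2022] compile the network into a circuit along a topological ordering, and then allow different occurrences of a parameter to vary independently. Their main theorem shows that the resulting upper bound, CUB, equals $\mathtt{MAR}_{\max}$ for a larger network in which every variable observes all its predecessors. This explains where the looseness comes from, but does not limit its size.

In this paper we obtain an upper bound of prescribed accuracy in nearly linear time, whenever the ordered circuit has bounded width. Our contributions are:

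(i) a perturbation bound for log-probabilities that is polylogarithmic in the size of the network, however rare the event (Theorem 1);

(ii) an algorithm which approximates $\ln(1/\mathtt{MAR}_{\max})$ to relative and additive error $\varepsilon$, with upper and lower certificates, in time $N\,\mathrm{polylog}\,N$ for fixed width and $\varepsilon$ (Theorem 2);

(iii) additive and multiplicative guarantees derived from it (Corollary 3); and

(iv) hardness results which limit further improvement (Theorem 4).

The longer proofs are in the Appendix.

### 1.1 Related Work

Fast methods for credal inference generally give one-sided bounds of unknown quality. CUB, which builds on credal sum-product networks [Mauá et al., 2017], gives outer bounds, as does interval-valued model counting [Liell-Cock and Staton, 2026]. ApproxLP [Antonucci et al., 2015] gives inner bounds.

The strongest accuracy guarantee we know of is the fully polynomial scheme of Mauá et al. [2012a] for bounded treewidth and cardinality. It has counterparts for marginal MAP [de Campos, 2011] and influence diagrams [Mauá et al., 2012b]. These schemes propagate pruned lists of potentials, as we do. They divide the error allowance among all nodes, so their running times are powers of $N/\varepsilon$ whose exponent grows with the dimension of a potential. For topologically ordered circuits we reduce the dependence on $N$ to $N^{1+o(1)}$ at every fixed width. The earlier schemes cover all networks of bounded treewidth and cardinality, and give a purely multiplicative error. We show that neither feature is compatible with such a running time unless $\mathrm{FPT}=\mathrm{W}[1]$.

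Classical sensitivity bounds [Chan and Darwiche, 2002] treat one conditional distribution at a time, so their total grows linearly with the network. Our analysis draws instead on the coin problem for branching programs [Brody and Verbin, 2010; Steinberger, 2013]. Steinke et al. [2014] bound the first-level Fourier mass of a width-$w$, length-$n$ program by $O(\log n)^{w-2}$, and Agrawal [2019] relates such bounds to perturbations. We adapt the restriction argument of Steinke et al. to obtain a bound that scales with $p\ln(1/p)$, where $p$ is the acceptance probability. This form lets us handle both product nodes and rare events. We also use heavy paths [Sleator and Tarjan, 1983] and tree contraction [Miller and Reif, 1985; Abrahamson et al., 1989].

## 2 Background

A Bayesian network (BN) consists of a directed acyclic graph on discrete variables, each with at least two values, and parameters $\Theta$. These specify a distribution $\theta_{V\mid u}$ for each variable $V$ and instantiation $u$ of its parents. Their product is the joint distribution $p_\Theta$. An *event* $e$ instantiates a subset of the variables. The indicator $\lambda_v$ is $1$ if the value $v$ is consistent with $e$, and $0$ otherwise. A decision function can be included as a deterministic variable.

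Fix a topological ordering $\sigma=(V_1,V_2,\dots)$. Let $D_i$ be the connected component of $V_i$, ignoring directions, after deleting $V_1,\dots,V_{i-1}$. The *context* $K_i$ consists of the variables outside $D_i$ that have a child in $D_i$ [Dechter and Mateescu, 2007]. It contains the parents of $V_i$. Put $B_i=K_i\cup\{V_i\}$.

Every component of $D_i\setminus\{V_i\}$ is some $D_j$, and then $K_j\subseteq B_i$. We call $V_j$ a *successor* of $V_i$. This defines a forest. For an instantiation $k$ of $K_i$, set

$$F_i(k)=\sum_v\lambda_v\,\theta_{v\mid k}\prod_{V_j\text{ successor of }V_i}F_j\big((k,v)|_{K_j}\big).\tag{1}$$

Then $p_\Theta(e)$ is the product of the $F_i$ over the roots. Equation (1) is the arithmetic circuit produced by eliminating the variables in reverse order. It respects $\sigma$ in the sense of Wijk et al. [2022].

**Definition 1.** The *width* of this circuit is the largest number $d$ of instantiations of any $B_i$. Equivalently, it is the largest total number of branches of the sum nodes that split on one variable.

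## 3 Certified Inference on Bayesian Networks

### 3.1 Credal Bayesian Networks

**Definition 2** [Cozman, 2000]. A CrBN specifies a set $\mathcal C_{V\mid u}$ of distributions for each $V$ and $u$. Parameters $\Theta$ are *feasible* if $\theta_{V\mid u}\in\mathcal C_{V\mid u}$ for all $V,u$.

We assume that each set is given as the convex hull of a finite list of rational distributions. We write $N$ for the bit length of the input, which includes $e$ and $\sigma$.

### 3.2 Problem Definition

**Definition 3.** The $\mathtt{MAR}_{\max}$ problem asks for $M=\max\{p_\Theta(e):\Theta\text{ feasible}\}$.

Since $p_\Theta(e)$ is affine in each $\theta_{V\mid u}$, the maximum is attained at listed distributions.

As a running example, take $k$ independent units with four binary variables each. In a unit, $X$ is a fair coin. Its child $Z$ is a broken sensor, which is fair whatever $X$ is. A response $G$ has parent $Z$ and unrestricted credal sets. Finally, $E=\mathbf 1[G=X]$. For the event that every $E$ equals $1$, we have $M=2^{-k}$.

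Every topological ordering places $X$ before $G$. Once variables may observe all their predecessors, $G$ can copy $X$. Hence CUB returns $1$ for every ordering, although the width is only $8$.

## 4 Credal Robustness via Circuit Contraction

Our method keeps the constraints between repeated parameters, and stores a short list of possible behaviours for each part of the circuit. Parts are merged in $O(\log N)$ rounds. We will show that the errors made within one round accumulate only polylogarithmically, so the lists can be coarse.

### 4.1 Compilation to Matrix Trees

A matrix is *substochastic* if it is nonnegative and its row sums are at most $1$.

**Definition 4.** A *matrix tree* $\mathbf A$ is a rooted tree in which each node $t$ has zero or two children and carries a substochastic $d\times d$ matrix $A_t$. Define vectors

$$f_t=\begin{cases}\mathbf 1&\text{if }t\text{ is a leaf},\\ g_l\odot g_r&\text{if }t\text{ has children }l,r,\end{cases}\qquad g_t=A_tf_t,$$

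where $\odot$ is the entrywise product. The *value* is $\mathrm{val}(\mathbf A)=g_{\rm root}(1)$, and the *cost* is $c(\mathbf A)=\ln(1/\mathrm{val}(\mathbf A))$.

A *credal matrix tree* has a finite list of such matrices at each node. Its *optimum* is the greatest value obtained by selecting one matrix from each list.

**Lemma 1.** *In time $N\,\mathrm{poly}(d,\log N)$ one can construct a credal matrix tree with $O(N)$ nodes and $O(N)$ listed matrices, whose selections correspond to the choices $\Theta$ of listed distributions and have value $p_\Theta(e)$. Any nonzero product of entries taken from distinct nodes is at least $2^{-N}$.*

*Proof.* One backward sweep computes the forest and the contexts: $K_i$ is the union of the parents of $V_i$ and the contexts of its successors, with $V_i$ removed, and $V_i$ is a successor of the last variable of $K_i$.

Represent $V_i$ by a path of nodes whose states are the instantiations of $B_i$.

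- The first matrix takes an instantiation of the preceding set $B_j$, copies its values on $K_i$, and gives $V_i$ a default value. For a root of the forest it has a single row.
- There follows one node for each parent instantiation $u$, with one matrix for each listed $\theta\in\mathcal C_{V_i\mid u}$. This matrix resamples $V_i$ from $\theta$ in states consistent with $u$, and fixes all other states.
- The last matrix is diagonal and holds the indicators of $V_i$.

Attach the paths of the successors below the last node. By induction, the vector $g$ at the top of the path computes $F_i$ in (1).

Attach the root paths to a common identity node and pad all matrices with zeros. Insert identity nodes, including identity leaves, until each node has zero or two children. Distinct nodes use distinct input numbers, apart from $0$ and $1$, which gives the final claim. ∎

Each credal set now occurs at exactly one node, so the optimum is $M$. In the running example, a single selected matrix governs $G$ for both values of $X$.

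### 4.2 Perturbing Matrix Trees

Extend a substochastic matrix $A$ to a stochastic matrix $\bar A$ by adding an absorbing state, which receives the missing mass of each row.

**Definition 5.** A substochastic matrix $A'$ is *$\delta$-close* to $A$ if $|\bar A'-\bar A|\le\delta\bar A$ entrywise.

Perturbing $n$ matrices in this way can change an individual term of the value by a factor $e^{\Theta(n\delta)}$. The cost is much more stable.

**Theorem 1.** *Let $\mathbf A$ be a matrix tree with at most $n$ nodes and positive value. For $\zeta\in(0,1]$, put*

$$m=\lceil\log_2(4n^2/\zeta)\rceil,\qquad \Lambda=16m^{d+1}.$$

*If $0<\delta\le1/2$ and every $A'_t$ is $\delta$-close to $A_t$, then*

$$e^{-\delta\Lambda}\le\frac{c(\mathbf A')+\zeta}{c(\mathbf A)+\zeta}\le e^{\delta\Lambda}.$$

The proof is in Appendix A.1. Through Lemma 1, the theorem also bounds the effect of changing every parameter of an ordinary BN by a relative amount $\delta$.

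Exponentially small entries need a coarser treatment. From now on, let $\delta\le1/4$ and $\kappa\le1/(2d)$ be powers of two, and put $\tau=\kappa^{2/\delta}$. Then

$$d\tau^\delta\le1,\qquad \tau^{2\delta}\le\tfrac12,\qquad d\sqrt\tau\le\kappa.\tag{2}$$

Call an entry *small* if it is below $\tau$. Obtain $A^\flat$ from $A$ by replacing every small entry $a$ with $a^{1+2\delta}$.

**Lemma 2.** *If $\mathbf A$ has at most $n$ nodes and positive value, then $c(\mathbf A^\flat)\le(1+4\delta)c(\mathbf A)+n\kappa$.*

*Proof.* The value is the sum of $\prod_tA_t(s_{\mathrm{parent}(t)},s_t)$ over all assignments of states $s_t$ to the nodes, where the root uses row $1$. Draw an assignment with probability proportional to its term, and let $W$ be the product of the small entries in that term. By Jensen's inequality,

$$\mathrm{val}(\mathbf A^\flat)/\mathrm{val}(\mathbf A)=\mathbb E\,W^{2\delta}\ge\big(\mathbb E\,W^{-1/2}\big)^{-4\delta}.$$

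Now $\mathrm{val}(\mathbf A)\,\mathbb E\,W^{-1/2}$ is the value obtained by replacing each small entry with its square root. By (2), the resulting rows sum to at most $1+\kappa$, so this value is at most $e^{n\kappa}$. Hence $c(\mathbf A^\flat)\le c(\mathbf A)+4\delta(c(\mathbf A)+n\kappa)$. ∎

### 4.3 Pruning Credal Lists

The next lemma shortens a list so that the loss, on any given vector, is no worse than that of the two perturbations above and a factor $1-\kappa$.

**Lemma 3.** *Let $\mathcal L$ be a list of substochastic $d\times d$ matrices whose positive entries are at least $2^{-N-1}$. There is a sublist $\mathrm{Prune}(\mathcal L)$ of size at most*

$$Q=\big(d\,\delta^{-1}\log(N/\kappa)\big)^{O(d)}$$

*with the following property. For every $A\in\mathcal L$ and $f\in[0,1]^d$, there are $\tilde A\in\mathrm{Prune}(\mathcal L)$ and a matrix $A'$ that is $2\delta$-close to $A^\flat$ such that, entrywise,*

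$$\tilde Af\ge(1-\kappa)A'f.$$

*If the entries are floating-point numbers with $O(\log(1/\kappa))$ significant bits, the sublist can be computed in time $|\mathcal L|\,Q^{O(1)}$.*

The proof is in Appendix A.2. Allowing $\tilde A$ to depend on $f$ gives the exponent $O(d)$, where entrywise approximation would give $O(d^2)$. The matrix $A'$ is used only in the analysis.

### 4.4 Solving $\mathtt{MAR}_{\max}$

Suppose that $t$ has a leaf child $l$ and another child $r$. A *shunt* replaces these three nodes by one node, which inherits the children of $r$. Its list consists of all products

$$A_t\,\mathrm{diag}(A_l\mathbf 1)\,A_r$$

of matrices from the three lists. These products are substochastic, and the optimum is unchanged.

A tree with $k\ge2$ leaves has at least $k/2$ nodes with a leaf child. At least $k/4$ of them have depths of the same parity. Their shunts involve disjoint triples of nodes, and each reduces the number of leaves by one. A tree with $n$ nodes therefore contracts to one node in at most $\lceil\log_{4/3}n\rceil$ rounds.

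For the tree of Lemma 1, set $R=1+\lceil\log_{4/3}n\rceil$. Let $\kappa$ be the largest power of two not exceeding $\varepsilon/(10Rnd)$. Put $\zeta=n\kappa$ and take $\Lambda$ from Theorem 1. Let $\delta$ be the largest power of two not exceeding $\varepsilon/(6R\Lambda)$.

Matrix entries are stored in floating point and always rounded down. A shunt uses only sums and products of nonnegative numbers. Hence $O(\log(1/\kappa))$ significant bits suffice to lose at most a factor $1-\kappa$ per entry in each shunt or input conversion.

**Algorithm 1: Two-sided bounding for $\mathtt{MAR}_{\max}$**

*Input:* a CrBN, an event $e$, a topological ordering $\sigma$, and $\varepsilon\in(0,1)$.

1. Build the tree of Lemma 1, convert its entries, and prune every list.
2. While more than one node remains, perform a round of shunts as above and prune every list.
3. Let $\ell$ be the greatest value of $(A\mathbf 1)(1)$ in the final list. Trace this matrix back through the shunts to recover parameters $\Theta$.
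4. Return $\Theta$, $\ell$ and $U=(1+\varepsilon)\ell^{1-\varepsilon}$.

**Proposition 1.** *Algorithm 1 runs in time $N\varepsilon^{-O(d)}\log^{O(d^2)}(Nd/\varepsilon)$. It returns feasible $\Theta$ with $\ell\le p_\Theta(e)$.*

*Proof.* Every stored matrix is entrywise at most the exact matrix for the choices that produced it. Thus $\ell\le p_\Theta(e)$. There are at most $n$ converted nodes and $n$ shunts, so positive stored entries are at least $2^{-N}(1-\kappa)^{2n}\ge2^{-N-1}$. Lemma 3 therefore applies throughout.

The initial lists have total size $O(N)$, and later lists have size at most $Q^3$ before pruning. The number of leaves decreases geometrically, so the total time is $NQ^{O(1)}$. With $L=\log_2(Nd/\varepsilon)$, each of $m$, $R$ and $\log(N/\kappa)$ is $O(L)$. Hence $1/\delta\le L^{O(d)}/\varepsilon$ and $Q\le\varepsilon^{-O(d)}L^{O(d^2)}$. ∎

### 4.5 Tightness of Upper Bound

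We can now prove the main result.

**Theorem 2.** *For every CrBN, event and topological ordering of width $d$, Algorithm 1 returns feasible parameters $\Theta$ and numbers $\ell,U$ such that*

$$\ell\ \le\ p_\Theta(e)\ \le\ M\ \le\ U=(1+\varepsilon)\ell^{1-\varepsilon}\ \le\ (1+\varepsilon)M^{1-\varepsilon}.$$

*It is deterministic and runs in time $N\varepsilon^{-O(d)}\log^{O(d^2)}(Nd/\varepsilon)$.*

*Proof.* By Proposition 1, it remains to prove $M\le U$, and we may assume $M>0$. Count step 1 as the first round. Let $c_j$ be the least cost of a selection after round $j$, with $c_0=\ln(1/M)$.

Consider round $j$, and let $\mathbf A$ be an optimal selection just before pruning. Exact shunts preserve the optimum. Rounding multiplies it by at least $(1-\kappa)^n\ge e^{-2\zeta}$. Thus

$$c(\mathbf A)\le c_{j-1}+2\zeta.$$

We choose a selection $\tilde{\mathbf A}$ from the pruned lists, working upwards from the leaves. On reaching $t$, the vector $\tilde f_t$ is already determined. Apply Lemma 3 to $A_t$ and $\tilde f_t$ to obtain $\tilde A_t$ and $A'_t$.

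Let $n_t$ be the size of the subtree at $t$, and let $g'_t$ be the vector computed there by $\mathbf A'$. Induction gives $\tilde g_t\ge(1-\kappa)^{n_t}g'_t$, so

$$c_j\le c(\tilde{\mathbf A})\le c(\mathbf A')+2\zeta.$$

Each $A'_t$ is $2\delta$-close to $A_t^\flat$. Theorem 1 and Lemma 2 give

$$c(\mathbf A')+\zeta\le e^{2\delta\Lambda}\big((1+4\delta)c(\mathbf A)+2\zeta\big).$$

Since $1+4\delta\le e^{\delta\Lambda}$, these three inequalities imply $c_j\le e^{3\delta\Lambda}(c_{j-1}+5\zeta)$. There are at most $R$ rounds, so

$$\ln(1/\ell)\le e^{3R\delta\Lambda}(c_0+5R\zeta)\le e^{\varepsilon/2}(c_0+\varepsilon/2).$$

It follows that $c_0\ge(1-\varepsilon)\ln(1/\ell)-\varepsilon/2$. Therefore $M\le e^{\varepsilon/2}\ell^{1-\varepsilon}\le U$. ∎

In the running example we obtain $U\le(1+\varepsilon)2^{-(1-\varepsilon)k}$, where CUB gives $1$. One can always report the smaller of the two bounds.

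**Corollary 3.** *Fix $\eta>0$.*

*(a) An interval of length at most $\varepsilon$ containing $M$ can be computed in time $d^{O(d^2)}\varepsilon^{-O(d)}N^{1+\eta}$.*

*(b) If $M>0$, a number $\ell$ with $\ell\le M\le(1+\varepsilon)\ell$ can be computed in time $d^{O(d^2)}\big(\varepsilon^{-1}\log(2/M)\big)^{O(d)}N^{1+\eta}$.*

*Proof.* The inequality $x^k\le(k/\eta)^ke^{\eta x}$, with $x=\ln(Nd/\varepsilon)$ and $k=O(d^2)$, puts the running time of Theorem 2 in the form stated in (a). Also $\ell^{1-\varepsilon}\le(1-\varepsilon)\ell+\varepsilon$, so $U-\ell\le2\varepsilon$. Halving $\varepsilon$ proves (a).

For (b), first run the algorithm with accuracy $1/2$. Its output $\ell_0$ has $c^*=\ln(1/\ell_0)\le2\ln(1/M)+1$. Run it again with accuracy $\varepsilon'$ within a factor two below $\varepsilon/(2+2c^*)$, and let $\ell$ be the larger of the two outputs. Then

$$M/\ell\le(1+\varepsilon')\ell^{-\varepsilon'}\le e^{\varepsilon'(1+c^*)}\le1+\varepsilon.\qquad∎$$

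For fixed $\varepsilon$, part (a) is polynomial even for growing widths with $d^2\log d=O(\log N)$. Since $M\ge2^{-N}$, part (b) recovers a fully polynomial scheme at fixed width. The quantity raised to a width-dependent power is now $\log(2/M)$ in place of $N$.

## 5 Hardness Results

The following theorem, proved in Appendix A.3, accounts for the form of Theorem 2. ETH denotes the Exponential Time Hypothesis.

**Theorem 4.** *Let $F$ be any computable function.*

*(a) Unless $\mathrm{FPT}=\mathrm{W}[1]$, $M$ cannot be approximated within a factor $2$ in time $F(d)N^{O(1)}$.*

*(b) Unless ETH fails, $M$ cannot be approximated to additive error $\varepsilon$ in time $F(d)(N/\varepsilon)^{o(d/\log d)}$.*

*(c) Unless $\mathrm{FPT}=\mathrm{W}[1]$, $M$ cannot be approximated to additive error $1/4$ in time $F(z)N^{O(1)}$ on networks whose moral graph has treewidth at most $3$ and whose variables have at most $z$ values.*

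By (a), the exponent $1-\varepsilon$ cannot be replaced by $1$. By (b), the exponent of $1/\varepsilon$ in the running time is nearly optimal. By (c), Theorem 2 does not extend to circuits compiled along arbitrary elimination orderings.

## 6 Conclusions

Topologically ordered circuits of bounded width admit nearly tight robustness certificates in nearly linear time. The ordering matters because it prevents a network from amplifying small parameter errors by more than a polylogarithmic factor.

Our results are asymptotic, and we have not implemented the algorithm. Its dependence on $d$ is severe, so CUB remains the practical option for wide circuits. It is open whether the exponent $O(d^2)$ of the logarithm can be reduced to $O(d)$.

## A Proofs

### A.1 Proof of Theorem 1

We treat branching programs, then Markov chains, then trees. Fix $n$ and an integer $m\ge2$, and put

$$\gamma=4n2^{-m},\qquad\varphi(u)=u\ln(1/u),\qquad\varphi(0)=0.$$

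The function $\varphi$ is concave on $[0,1]$ and satisfies

$$\varphi(uv)=u\varphi(v)+v\varphi(u).\tag{3}$$

A *program* of width $w$ and length $k$ starts in a fixed state of $[w]=\{1,\dots,w\}$ and reads bits $x_1,\dots,x_k\in\{\pm1\}$. Layer $i<k$ applies a map $\pi_i^{x_i}:[w]\to[w]$. The last layer applies $\pi_k^{x_k}:[w]\to\{0,1\}$ to produce the output $h(x)$. A program of length zero is constant. Expectations are over uniform $x$.

**Lemma 4.** *If $h$ is computed by a program of width $w$ and length at most $n$, and $p=\mathbb E\,h$, then*

$$\sum_i|\mathbb E[x_ih]|\le4m^{w-1}\big(\varphi(p)+\gamma p\big).$$

*Proof.* The sorting and grouping of layers below follow Brody and Verbin [2010], Steinberger [2013] and Steinke et al. [2014]. Our addition is to charge failures of width reduction to $\varphi(p)$, in (4).

Let $a_1=2$ and $a_w=m(1+a_{w-1})$. Since $m\ge2$, we have $a_w+2\le m(a_{w-1}+2)$, so $a_w\le4m^{w-1}$. We prove the bound with constant $a_w$ by induction on $w$, assuming $p>0$.

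If $w=1$, the output depends only on the last bit. Either the sum is zero, or both the sum and $p$ equal $1/2$. In the second case $1/2\le2\varphi(1/2)$.

Let $w\ge2$. Write $S_i$ for the state after $i$ layers, and $q_i(s)$ for the probability of output $1$ from state $s$ at that point. Then

$$\mathbb E[x_ih]=\tfrac12\,\mathbb E\big[q_i(\pi_i^{+}(S_{i-1}))-q_i(\pi_i^{-}(S_{i-1}))\big].$$

Exchanging the two transitions out of a state changes neither the $q_i$ nor the laws of the $S_i$. We may therefore arrange that $q_i(\pi_i^+(s))\ge q_i(\pi_i^-(s))$ for all $i,s$. This preserves $p$, makes every $\mathbb E[x_ih]$ nonnegative, and does not decrease its absolute value.

Call layer $i$ *active* if $\mathbb E[x_ih]>0$. In an active layer $i<k$, at least one of the two maps is not surjective. Indeed, if both were bijections, the nonnegative differences $q_i(\pi_i^+(s))-q_i(\pi_i^-(s))$ would sum to zero over $s$, and so would all vanish.

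Number the active layers consecutively, and divide them into $m$ classes by residue modulo $m$. Fix a class $I$. Call its first member *guarded*. Call a later member guarded if, on input $x$, one of the $m-1$ active layers between it and the previous member applies a non-surjective map.

These events depend on disjoint sets of bits outside $I$. Each fails with probability at most $2^{1-m}$. The number $Z$ of unguarded members therefore satisfies

$$\mathbb E\,e^Z\le\big(1+(e-1)2^{1-m}\big)^n\le e^\gamma.$$

By Jensen's inequality,

$$\mathbb E[Zh]\le p\ln\mathbb E[e^Z\mid h=1]\le p\ln(e^\gamma/p)=\varphi(p)+\gamma p.\tag{4}$$

Let the restriction $\rho$ reveal all bits outside $I$, and then the unguarded bits of $I$. Given $\rho$, the guarded bits are independent and uniform. Only one state is possible before the first guarded layer. Between consecutive guarded layers all maps are fixed, and one of them is not surjective, so their composition takes at most $w-1$ values. Hence the restricted function has a program of width $w-1$.

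Write $p_\rho$ for its mean, so that $\mathbb E\,p_\rho=p$. The induction hypothesis, (4) and concavity give

$$\sum_{i\in I}\mathbb E[x_ih]\le\mathbb E[Zh]+a_{w-1}\mathbb E[\varphi(p_\rho)+\gamma p_\rho]\le(1+a_{w-1})\big(\varphi(p)+\gamma p\big).$$

Summing over the $m$ classes completes the induction. ∎

Call $\Delta$ an *admissible direction* for a stochastic matrix $P$ if its rows sum to zero and $|\Delta|\le P$ entrywise.

**Lemma 5.** *Consider a Markov chain on $w$ states with a fixed initial state and transition matrices $P_1,\dots,P_k$, where $k\le n$. Let $p$ be the probability that it ends in a given set. If all $P_i$ move in admissible directions $\Delta_i$, the derivative of $p$ satisfies*

$$|\dot p|\le8m^{w-1}\big(\varphi(p)+\gamma p\big).$$

*Proof.* Let $S_i$ be the state at time $i$, and $q_i(s)$ the probability of ending in the set from state $s$ at time $i$. By the product rule, $\dot p=\sum_i\mathbb E[(\Delta_iq_i)(S_{i-1})]$.

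Let $Y,Y'$ be independent samples from row $s$ of $P_i$. Since the rows of $\Delta_i$ sum to zero,

$$|(\Delta_iq_i)(s)|=\Big|\sum_y\Delta_i(s,y)\big(q_i(y)-\mathbb E\,q_i(Y')\big)\Big|\le\mathbb E|q_i(Y)-q_i(Y')|=:v_i(s).$$

Draw such a pair independently for every $i$ and $s$, and call the collection $\omega$. Define a program $h_\omega$ as follows. From state $s$ in layer $i$, bit $+1$ leads to the member of the pair with larger $q_i$, with ties resolved in favour of $Y$. Bit $-1$ leads to the other member. The output indicates whether the final state is in the given set.

Over random $\omega$ and $x$, the run of this program is the original chain. Thus its mean $p_\omega$ has expectation $p$. Layers after $i$ are independent of the first $i$ layers, so

$$\mathbb E_{\omega,x}[x_ih_\omega]=\mathbb E[x_iq_i(S_i)]=\tfrac12\,\mathbb E\,v_i(S_{i-1}).$$

Therefore $|\dot p|\le2\,\mathbb E_\omega\sum_i|\mathbb E_x[x_ih_\omega]|$. Apply Lemma 4 to each $h_\omega$, and use concavity of $\varphi$. ∎

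*Proof of Theorem 1.* Put $H=8m^d$. Suppose that every $\bar A_t$ moves in an admissible direction. We claim that for each node $t$, with subtree size $n_t$, and each $s\in[d]$,

$$|\dot g_t(s)|\le H\big[(1+\log_2n_t)\,\varphi(g_t(s))+n_t\gamma\,g_t(s)\big].\tag{5}$$

We use induction on $n_t$. Follow a path $t=t_1,\dots,t_k$ to a leaf, always entering a child with the larger subtree. For $i<k$, let $r_i$ be the other child of $t_i$. Then $n_{r_i}\le n_t/2$ and $\sum_in_{r_i}\le n_t-1$. Moreover,

$$g_t=A_{t_1}\mathrm{diag}(g_{r_1})A_{t_2}\cdots\mathrm{diag}(g_{r_{k-1}})A_{t_k}\mathbf 1.$$

Thus $p=g_t(s)$ is the probability of avoiding absorption in a chain with $d+1$ states and $2k-1\le n$ steps. By Lemma 5, moving the matrices $A_{t_i}$ with the $g_{r_i}$ held fixed contributes at most $H(\varphi(p)+\gamma p)$ to $|\dot p|$.

For the remaining contribution, write $p=\sum_{\mathbf s}\mu(\mathbf s)G(\mathbf s)$ over $\mathbf s\in[d]^k$, where $s_0=s$ and

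$$\mu(\mathbf s)=\prod_{i\le k}A_{t_i}(s_{i-1},s_i),\qquad G(\mathbf s)=\prod_{i<k}g_{r_i}(s_i).$$

The product rule, the induction hypothesis and (3) give

$$|\dot G|\le H\big[(\log_2n_t)\,\varphi(G)+(n_t-1)\gamma G\big].$$

The total mass of $\mu$ is at most $1$ and $\varphi(0)=0$, so concavity gives $\sum\mu\,\varphi(G)\le\varphi(p)$. Adding the two contributions proves (5). When $t$ is a leaf only the first contribution occurs, which starts the induction.

With $m$ as in the theorem, we have $n\gamma\le\zeta$ and $1+\log_2n\le m$. Dividing (5) at the root by the value gives

$$|\dot c|\le Hm\,(c+\zeta).\tag{6}$$

Finally, let $A_t(u)=A_t+u(A'_t-A_t)$ for $u\in[0,1]$. Then $\bar A_t(u)\ge\bar A_t/2$. Hence the value stays positive, and $(\bar A'_t-\bar A_t)/(2\delta)$ is admissible for $\bar A_t(u)$. By (6),

$$\Big|\frac{\mathrm d}{\mathrm du}\ln\big(c(\mathbf A(u))+\zeta\big)\Big|\le2\delta Hm=\delta\Lambda.$$

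Integrating over $u$ proves the theorem. ∎

### A.2 Proof of Lemma 3

We define a finite family of tests, each assigning a signature to every matrix. The pruned list keeps one matrix for each test and each signature that occurs.

**Rounding.** Put $\rho=\delta/(16d)$ and $\xi=\kappa\tau/(48d^2)$. For $u\le1/2$, let $\langle u\rangle$ be $0$ if $u<\xi$, and otherwise the binary truncation of $u$ to relative precision $\rho$. For $u>1/2$, let $\langle u\rangle=1-\langle1-u\rangle$. Then

$$|\langle u\rangle-u|\le\rho\min(u,1-u)+\xi.\tag{7}$$

The range $\Gamma\subset[0,1]$ of this map has $O(\rho^{-1}\log(1/\xi))=O(d\delta^{-2}\log(1/\kappa))$ elements.

A positive small entry $s$ has $2/\delta<\log_2(1/s)\le N+1$. Set $L_0=2/\delta$ and $L_{j+1}=\lfloor(1+\delta)L_j\rfloor$, which is at least $(1+\delta/2)L_j$. The *class* of $s$ is the index $j$ with $L_j\le\log_2(1/s)<L_{j+1}$. Zero forms its own class. There are $O(\delta^{-1}\log N)$ classes, and two numbers $s,\tilde s$ in the same class satisfy $\tilde s\ge s^{1+\delta}$.

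**Signatures.** A *test* consists of an ordering of the columns, a vector $\hat r\in\Gamma^d$, and one marked column for each row. Number the columns in the given order. Write a row as $a=b+s$, where $s$ contains the small entries and $b$ the others. Put

$$b_{d+1}=1-\sum_{j\le d}b_j,\qquad T_j=b_1+\dots+b_j\quad(0\le j\le d+1).$$

Let $i$ be the first index with $T_i>0$, and $k\ge i$ the first with $T_k\ge1/2$. For $r\in[0,1]^d$ and $i\le j\le d$, put $\omega_j(r)=r_i\cdots r_{j-1}(1-r_j)$, and define

$$\alpha^+(r)=\sum_{i\le j<k}\omega_j(r)T_j,\qquad\alpha^-(r)=\sum_{k\le j\le d}\omega_j(r)(1-T_j).$$

Both numbers lie in $[0,1]$, since $\sum_j\omega_j(r)\le1$.

The signature of the row consists of $i$, $k$, $\langle\alpha^+(\hat r)\rangle$, $\langle\alpha^-(\hat r)\rangle$ and the class of $s_y$, where $y$ is its marked column. The signature of a matrix lists those of its rows.

There are $d!\,|\Gamma|^dd^d$ tests, each with at most $O(d^2|\Gamma|^2\delta^{-1}\log N)^d$ signatures. This gives the size bound. Entries that are not small have $O(\log(1/\tau))$ binary digits, and classes are found by comparison with powers of two. Signatures can therefore be computed exactly within the stated time.

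**Choosing the replacement.** Given $A$ and $f$, order the columns so that $f_1\ge\dots\ge f_d$, and set $f_{d+1}=0$. Put $r_j=f_{j+1}/f_j$, with $0/0=0$, and $\hat r_j=\langle r_j\rangle$. In each row, mark a column $y$ that maximizes $s_y^{1+2\delta}f_y$.

Let $\tilde A$ be the matrix retained for this test and the signature of $A$. We compare the two matrices row by row, writing tildes for quantities belonging to $\tilde A$.

**Small entries.** By (2) and the choice of $y$,

$$s^\flat\cdot f\le d\,s_y^{1+2\delta}f_y\le s_y^{1+\delta}f_y\le\tilde s_yf_y\le\tilde s\cdot f.\tag{8}$$

**Remaining entries.** For $i\le j\le d$ we have $f_j-f_{j+1}=f_i\,\omega_j(r)$. Summation by parts gives

$$b\cdot f=f_k+f_i\big(\alpha^+(r)-\alpha^-(r)\big),\qquad D:=\sum_{j\le d+1}b_j|f_j-f_k|=f_i\big(\alpha^+(r)+\alpha^-(r)\big).\tag{9}$$

Each $\omega_j$ is a product of at most $d$ factors in $[0,1]$. By (7), passing from $r$ to $\hat r$ changes each factor $u$ by at most $\rho u+\xi$. Hence $|\omega_j(\hat r)-\omega_j(r)|\le2d\rho\,\omega_j(r)+d\xi$. Summing, and applying (7) again, gives for either sign

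$$|\langle\alpha(\hat r)\rangle-\alpha(r)|\le4d\rho\,\alpha(r)+3d^2\xi.$$

The same holds for $\tilde\alpha$, and the two rounded values agree. Evaluating at $r$, we obtain $|\tilde\alpha-\alpha|\le4d\rho(\alpha+\tilde\alpha)+6d^2\xi$. Since $4d\rho\le1/2$, this implies

$$|\tilde\alpha-\alpha|\le16d\rho\,\alpha+12d^2\xi=\delta\alpha+\kappa\tau/4.$$

The two rows have the same $i$ and $k$, so (9) yields

$$\tilde b\cdot f\ge b\cdot f-\delta D-\kappa\tau f_i/2.\tag{10}$$

Define $b'$ on $[d+1]$ by

$$b'_j=\begin{cases}(1-\delta)b_j&j<k,\\ b_k+\delta(T_{k-1}+T_k-1)&j=k,\\ (1+\delta)b_j&j>k.\end{cases}$$

Its entries sum to $1$. Because $T_{k-1}<1/2\le T_k$, we have $|T_{k-1}+T_k-1|\le b_k$. Thus $|b'-b|\le\delta b$. Also,

$$b'\cdot f-b\cdot f=\sum_j(b'_j-b_j)(f_j-f_k)=-\delta D.$$

If $i\le d$, then $b_i\ge\tau$, so $b'\cdot f\ge\tau f_i/2$. This also holds if $i=d+1$, since then $f_i=0$. Hence (10) gives

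$$\tilde b\cdot f\ge(1-\kappa)\,b'\cdot f.\tag{11}$$

**The perturbed row.** Set $a'_j=b'_j+s^\flat_j$ for $j\le d$. Adding (8) and (11) shows that $\tilde a\cdot f\ge(1-\kappa)\,a'\cdot f$.

On the first $d$ coordinates, $|a'-a^\flat|\le\delta b\le\delta a^\flat$. By (2), $\sum_js_j^\flat\le\frac12\sum_js_j\le\frac12b_{d+1}$. The missing mass of $a^\flat$ is therefore at least $b_{d+1}/2$, and that of $a'$ differs from it by at most $\delta b_{d+1}$. So the rows $a'$ form a substochastic matrix that is $2\delta$-close to $A^\flat$. ∎

### A.3 Proof of Theorem 4

We reduce from the following problem. The input is a graph with $k$ edges and no isolated vertices, together with a nonempty relation $R_a\subseteq[q]^2$ for each edge $a$. The question is whether the vertices can be assigned values in $[q]$ satisfying all the relations.

This problem contains Clique, so it is W[1]-hard with parameter $k$. It also contains Partitioned Subgraph Isomorphism, so under ETH it has no algorithm with running time $F(k)q^{o(k/\log k)}$ [Marx, 2010].

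Put $g=1/(16kq^2)$ and build a CrBN with the following variables.

- A root $J$ is uniform on the $2k$ pairs $(i,a)$ with $i$ an endpoint of $a$.
- Each vertex has a root in $\{0,1\}^2$. For every $x\in[q]$, its list contains the law of two independent coins of bias $x/q$.
- Each edge $a$ has a root in $\{0,1\}^4$. For every $(x,y)\in R_a$, its list contains the law of four independent coins: two of bias $x/q$ for the first endpoint, and two of bias $y/q$ for the second.
- Enumerate the vertex and edge roots as $X_1,\dots,X_h$. A deterministic register $W_t\in\{0,1\}^4$ has parents $J,W_{t-1},X_t$, where $W_0$ is the constant zero. It copies $W_{t-1}$, with two exceptions when $J=(i,a)$. The root of $i$ writes its coins into cells 1 and 2. The root of $a$ writes its coins for $i$ into cells 3 and 4.
- A binary variable $Z$ has parent $W_h$, with $p(Z=1\mid w)=\frac12+g-\frac14(w_1-w_3)(w_2-w_4)$.

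Select one listed distribution at each root. Let $x_i$ be the value selected at vertex $i$, and $x_{a,i}$ the value selected for $i$ at edge $a$. Independence of the coins gives

$$p(Z=1)=\tfrac12+g-2g\sum_{(i,a)}(x_i-x_{a,i})^2.$$

For the event $Z=1$, we thus have $M=\frac12+g$ on satisfiable instances and $M\le\frac12-g$ otherwise.

The network has size $\mathrm{poly}(k,q)$. The ordering $J,X_1,W_1,\dots,X_h,W_h,Z$ has width $\Theta(k)$. The bags $\{J,W_{t-1},X_t,W_t\}$ and $\{W_h,Z\}$ show that the moral graph has treewidth at most $3$.

*(a)* As in Park and Darwiche [2004], take disjoint copies, here $1/g$ of them, with the event that every $Z$ equals $1$. The width is unchanged. The optima in the two cases differ by a factor of at least $\big((1+2g)/(1-2g)\big)^{1/g}\ge e^4>4$, so a factor-$2$ approximation distinguishes them.

*(b)* Additive error $\varepsilon=g/2$ distinguishes the two cases on a single copy. Since $N/\varepsilon=\mathrm{poly}(k,q)$ and $d=\Theta(k)$, the stated running time would contradict Marx's bound.

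*(c)* We amplify with a monotone formula, following the idea of Valiant [1984]. Feed the outputs of independent copies into a complete ternary tree of majority gates, and take the event that the top gate outputs $1$. Its probability is nondecreasing in the output probability of each copy. One level maps a common probability $\frac12+x$ to $\frac12+\frac32x-2x^3$. This preserves the sign of $x$, never decreases $|x|$, and multiplies $|x|$ by at least $5/4$ while $|x|\le1/3$.

After $O(\log(1/g))$ levels, the optimum is at least $5/6$ on satisfiable instances and at most $1/6$ otherwise. Additive error $1/4$ distinguishes these cases. The network still has size $\mathrm{poly}(k,q)$, and $z\le\max(2k,16)$. Each gate adds to the moral graph a $4$-clique attached at cut vertices, so the treewidth remains at most $3$. ∎
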